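\documentclass[a4paper,11pt]{amsproc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\jap}[1]{\langle #1 \rangle}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\ze}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Fo}{\mathsf{F}}
\newcommand{\Sp}{\mathsf{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\ee}{\mathbf{e}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Real}{Re}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\title{Quantization optimized with respect to the spectrogram}
\author{Claude}
\date{Autonomous unpublished manuscript}

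\begin{document}

\begin{abstract}
We study how small the spectrogram of the error can be made when an arbitrary real signal of length $n=2^N$ is quantized to integers. Over all frequencies and all time windows of length at least $n^a$, with $0<a<1$ fixed, the optimal worst-case bound is $(\frac1{12}+o(1))\log\log n$. On the same windows, and for every positive continuous even spectral mask, the worst-case constant is exactly the one given by the statistical model of noise shaping. We also find a quantization with pointwise error less than one which satisfies a low frequency noise bound of optimal order on windows of all lengths.
\end{abstract}

\maketitle

\section{Introduction}

Quantizers are usually designed with a statistical model. The rounding error is treated as white noise of power $1/12$ \cite{Be}, and its spectrum is then shaped to fit under a given mask (see, e.g., \cite{GC}, \cite{LVW}). An individual signal need not follow this model. The deterministic theory of sigma-delta quantization (\cite{DD}, \cite{Gu}) controls the error after a low-pass filter, but it does not exclude tones in the error. Nakamura \cite{Na} gave a quantization with bounds on every Haar coefficient and every Fourier coefficient of the error, valid for all signals, and remarked that better Fourier bounds would follow if the errors were independent.

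Here we ask how much of the statistical theory holds for all signals. We measure the error by its spectrogram, which includes both the local sums behind the Haar coefficients and the global Fourier coefficients. We show that, on long windows, the optimal worst-case spectrogram is the optimal statistical noise spectrum multiplied by an iterated logarithm.

Let $n=2^N$ and $\Omega=\{0,1,\dots,n-1\}$. As in \cite{Na}, $X=\re^\Omega$ is the space of analog signals and $X_Q=\ze^\Omega$ is the space of quantized signals. A \textit{window} is an interval of integers $I\subset\Omega$. For $\theta\in\T=\re/\ze$, we write
\[
\Fo u[I,\theta]=\sum_{t\in I}e^{-2\pi it\theta}u(t),\qquad
\Sp u[I,\theta]=\frac1{|I|}\bigl|\Fo u[I,\theta]\bigr|^2,
\]
and we call $\Sp u$ the \textit{spectrogram} of $u$. We also write $\hat u(\theta)=\sum_te^{-2\pi it\theta}u(t)$, $\jap{v,u}=\sum_t\overline{v(t)}u(t)$ and $\|u\|^2=\jap{u,u}$.

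\medskip
We next describe the statistical model. A \textit{noise vector} of length $L$ is a bounded random vector $R\in\re^L$ such that $\E R=0$ and $R$ is uniformly distributed modulo $\ze^L$. In other words, $R$ is the error of a block quantizer, possibly randomized, whose input is uniformly distributed modulo the integers. Its \textit{noise spectrum} is
\[
S_R(\theta)=\frac1L\,\E|\hat R(\theta)|^2.
\]
A \textit{mask} is a continuous, even, strictly positive function $W$ on $\T$. The lowest level of the mask which can be reached in the statistical model is
\[
\gamma(W)=\inf_R\ \max_{\theta\in\T}\frac{S_R(\theta)}{W(\theta)},
\]
where $R$ runs over the noise vectors of all lengths. Our main theorem says that the same number governs the worst case. Note that $\log N=\log\log n+O(1)$.

\begin{thm}\label{thm-main}
Let $W$ be a mask, $0<a<1$ and $\eps>0$. The following hold for all sufficiently large $N$.

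{\rm(i)} For every $f\in X$ there is $g\in X_Q$ such that
\beq\label{eq-main}
\Sp(f-g)[I,\theta]\leq(\gamma(W)+\eps)\,W(\theta)\log N
\eeq
for all $\theta\in\T$ and all windows with $|I|\geq n^a$. In addition, $\sup|f-g|\leq N^C$, where $C$ depends only on $W$, $a$ and $\eps$.

{\rm(ii)} If $\gamma(W)+\eps$ is replaced by $\gamma(W)-\eps$, then there is $f\in X$ for which no $g\in X_Q$ satisfies \eqref{eq-main} for all these $\theta$ and $I$.
\end{thm}

\begin{cor}\label{cor-white}
For each $0<a<1$,
\[
\sup_{f\in X}\ \min_{g\in X_Q}\ \max_{|I|\geq n^a,\ \theta\in\T}\Sp(f-g)[I,\theta]
=\Bigl(\frac1{12}+o(1)\Bigr)\log N\qquad(N\to\infty).
\]
For a general mask, the constant in Theorem~\ref{thm-main} satisfies
\beq\label{eq-GC}
\frac1{2\pi e}\leq\gamma(W)\exp\Bigl(\int_\T\log W\,d\theta\Bigr)\leq\frac1{12}.
\eeq
\end{cor}

\begin{rem}
As a statement about random signals, \eqref{eq-GC} is classical; it is a form of the noise shaping theorem of Gerzon and Craven \cite{GC}. Theorem~\ref{thm-main} turns it into a statement about every signal.
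\end{rem}

\begin{rem}
In the statistical model, the size $S_R(\theta)\log\log n$ comes from the law of the iterated logarithm at \textit{one} typical frequency and along \textit{one} increasing sequence of windows (cf.\ \cite{CMP}). The maximum of the spectrogram of independent errors over all frequencies is much larger, of order $\log n$. In the other direction, the bound $O(1)$ can be achieved on a single window by Spencer's theorem \cite{Sp} and \cite{LSV}. It can also be achieved on all windows for the signal $f\equiv1/2$, by the Rudin--Shapiro signs. Part (ii) shows that general signals have no analogue of these signs.
\end{rem}

\begin{rem}
We do not know whether the sharp constant in (i) remains valid if all short windows are included, or if $\sup|f-g|<1$ is required. Also, \eqref{eq-main} concerns the peaks of the spectrogram. Our construction adds a dither, and it does not minimize the total noise power.
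\end{rem}

The quantization in \cite{Na} satisfies $\sup|f-g|<1$. Under this condition we obtain the optimal order, though not the constant, on windows of all lengths. The bound depends only on the number of cycles $|\theta||I|$ in the window. We set
\[
\psi(s)=\sqrt{(1+s)\log\log(16+s)},\qquad s\geq0.
\]

\begin{thm}\label{thm-all}
There is an absolute constant $C$ with the following property. For every $N$ and $f\in X$, there is $g\in X_Q$ such that $\sup|f-g|<1$ and
\beq\label{eq-all}
|\Fo(f-g)[I,\theta]|\leq C\psi(|\theta||I|)
\eeq
for all windows $I$ and all $|\theta|\leq1/2$. This is false if $\psi$ is replaced by a nondecreasing function which is $o(\psi(s))$ as $s\to\infty$.
\end{thm}

\begin{rem}
With $\theta=0$, \eqref{eq-all} gives the Haar estimates of \cite{Na} up to a constant factor. With $I=\Omega$ and $\theta=2^{-N}\xi$, it bounds the error of the normalized $\xi$-th Fourier coefficient by $C2^{-N}\psi(|\xi|)$. The bound in \cite{Na} is $CN2^{-N}|\xi|$ for $\xi\neq0$.
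\end{rem}

\begin{rem}
The proofs use several earlier ideas. Making the input uniform by a dither goes back to \cite{Sc}, and rounding one binary digit at a time is from \cite{LSV}. The random walk in Section~\ref{sec-upper} is a damped version of the walk of Lovett and Meka \cite{LM}. Lemma~\ref{lem-sign} rests on the solution of the Koml\'os problem by Guo, Fang and Lu \cite{GFL}, in the form given by Karingula and Lovett \cite{KL}, and on the use of Fisher information in \cite{SV}; see \cite{AS} and \cite{Ha} for related signing theorems. The choice of scale in Section~\ref{sec-lower} is an entropy decrement argument, as in \cite{Ta}. An iterated logarithm also appears in Kintali's lower bound for the prefix discrepancy of specially constructed matrices \cite{Ki}.
\end{rem}

\section{Proof of Theorem~\ref{thm-main} (i)}\label{sec-upper}

We add a dither which makes the rounding errors behave like noise vectors, and which is close to a sequence with a very small spectrogram. We then remove the rare large peaks of the errors by a small real correction. Finally we round this correction. We start with the tools for the last step.

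Let $\ee_j$ denote the coordinate vectors. We use the following case of \cite[Lemma~1.4]{KL}. \textit{Let $P$ be a finitely supported probability measure on $\re^d$ with mean zero. If the total variation distance between $P$ and its translate by $6\ee_j$ is at most $1/3$ for every $j$, then the convex hull of the support of $P$ contains a point of $\{\pm1\}^d$.}

\begin{lem}\label{lem-sign}
Let $\{v_i\}$ be a finite or countable family in $\re^d$ with $\|v_i\|\leq1$. Let $\tau_i\geq1$, and suppose $\sum_iv_i(j)^2e^{-\tau_i^2}\leq1$ for every $j$. Then there is $\sigma\in\{\pm1\}^d$ such that $|\jap{v_i,\sigma}|\leq C\tau_i$ for all $i$, where $C$ is absolute.
\end{lem}

\begin{proof}
Since there are finitely many sign vectors, we may assume the family is finite. We discard zero vectors and add $\ee_1,\dots,\ee_d$ with thresholds $1$. The sums in the assumption are then at most $2$. Define convex functions $\Psi_i$ and a probability density $\rho$ by
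\[
e^{-\Psi_i(s)}=\bigl(1-(|s|-\tau_i)_+^2\bigr)_+^3,\qquad
\rho(x)=c\,e^{-\|x\|^2}\prod_ie^{-\Psi_i(\jap{v_i,x})}.
\]
This density is even, compactly supported and of class $C^{1,1}$. Since $\int\partial_j^2\rho=0$, we have
\[
\int\frac{(\partial_j\rho)^2}{\rho}=2+\sum_iv_i(j)^2\,\E_\rho\Psi_i''(\jap{v_i,x}).
\]
The function $\|x\|^2-\jap{v_i,x}^2$ is convex. By Pr\'ekopa's theorem, $\jap{v_i,x}$ therefore has density $e^{-s^2-\Psi_i(s)}q(s)$, where $q$ is even and log-concave, and hence nonincreasing in $|s|$. Integrating over $[-1,1]$ gives $q(1)\leq C$. The function $\Psi_i''e^{-\Psi_i}$ is bounded and is supported in $\tau_i\leq|s|\leq\tau_i+1$, so $\E_\rho\Psi_i''\leq Ce^{-\tau_i^2}$. By the Schwarz inequality, $\int|\partial_j\rho|\leq C_0$ with $C_0$ absolute.

After dilation by $9C_0$, the measure is within total variation distance $1/3$ of its translates by $6\ee_j$. Rounding each coordinate to the nearest point of $m^{-1}\ze$ preserves this property and the symmetry. We apply the quoted result and let $m\to\infty$. This gives $|\jap{v_i,\sigma}|\leq9C_0(\tau_i+1)$.
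\end{proof}

We will use Bernstein's inequality in the following form. If $u$ is supported in an interval of length $l$, and $\theta'$ is a point of $m^{-1}\ze$ nearest to $\theta$, then
\beq\label{eq-Bernstein}
|\hat u(\theta)|\leq|\hat u(\theta')|+\frac{\pi l}{2m}\sup|\hat u|.
\eeq

From now on $N$ is large. We call a window \textit{long} if $|I|\geq n^a$. We set $k_0=\lfloor aN/2\rfloor$ and $K=2^{k_0}$, so that $K\leq|I|^{1/2}$ for long windows. We call the intervals $[jK,(j+1)K)$, $j\in\ze$, \textit{cells}, and we write
\[
\|u\|_\loc=\sup_{J:\,\text{cell}}K^{-1/2}\|1_Ju\|.
\]

\begin{lem}\label{lem-small}
Let $1/N\leq\eta\leq1$, and let $b\in X$ satisfy $\|b\|_\loc\leq\eta$. Then there is $g'\in X_Q$ such that $\sup|b-g'|\leq2$ and, for all long windows and all $\theta$,
\[
|\Fo(b-g')[I,\theta]|\leq C|I|^{1/2}\bigl(1+\sqrt{\eta\log N}\bigr).
\]
\end{lem}

\begin{proof}
Suppose $A\subset\Omega$ has at most $\rho K$ points in each cell, where $1/N\leq\rho\leq1$. We apply Lemma~\ref{lem-sign}, with $\tau_i^2=3\log N$, to the real and imaginary parts of
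\[
(\rho|I|)^{-1/2}1_I(t)e^{2\pi it\theta},\qquad t\in A,
\]
where $I\subset\Omega$ is dyadic, $|I|\geq K$ and $\theta\in(4|I|)^{-1}\ze/\ze$. Here $\sum_iv_i(t)^2\leq4(N+1)/\rho\leq N^3$. Using \eqref{eq-Bernstein}, we obtain signs $\sigma$ on $A$, extended by zero, with
\beq\label{eq-sparse}
|\Fo\sigma[I,\theta]|\leq C\sqrt{\rho|I|\log N}
\eeq
for these $I$ and all $\theta$.

We treat the positive and negative parts of $b$ separately, and remove their integer parts. Thus we may assume that $0\leq b<1$ and that the mean of $b$ on each cell is at most $\eta$. Let $b_N$ be $b$ rounded down to $2^{-N}\ze$, so that $\sum_t|b-b_N|\leq1$. For $i=N,\dots,1$, set $b_{i-1}=b_i+2^{-i}\sigma_i$, where $\sigma_i$ is the above signing of $A_i=\{t\mid b_i(t)\notin2^{-i+1}\ze\}$.

The values stay in $[0,1]$. By \eqref{eq-sparse}, each step changes the cell means by at most $C\sqrt{K^{-1}\log N}$, so these stay below $2\eta$. Since $b_i\geq2^{-i}$ on $A_i$, we may use $\rho_i=\min(1,2^{i+1}\eta)$, and $\sum_i2^{-i}\rho_i^{1/2}\leq C\eta^{1/2}$. This proves the estimate for $g'=b_0$ on dyadic windows of length at least $K$. A long window is a disjoint union of such windows, at most two of each length, and of at most $2K$ other points.
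\end{proof}

\medskip\noindent\textit{Conventions.}
We may assume $\eps<1/4$, and it suffices to prove \eqref{eq-main} with $\eps$ multiplied by a constant depending only on $W$. We fix a noise vector $R$, of length $L$, such that
\[
S_R\leq V:=(\gamma(W)+\eps)W.
\]
Constants may depend on $W,a,\eps,R$, but not on $f$ or $N$. We set $M=N^m$. The exponents in the factors $N^{O(1)}$ below do not depend on $m$, and we fix the integer $m$ so large that $N$ and each of these factors are at most $M^{1/100}$. The symbol $\delta$ denotes any quantity which is $O(n^{-c})$ for some $c>0$. It absorbs fixed powers of $M$.

\medskip\noindent\textit{Step 1: the dither.}
For $0\leq s<M$ and $j\in\ze$, we define blocks and classes by
\[
B_{s,j}=(s+jM)L+\{0,\dots,L-1\},\qquad\Gamma_s=\bigcup_jB_{s,j}.
\]
Let $\ell=\lceil8/a\rceil$, choose distinct primes $q_1,\dots,q_\ell\in[n^{a/4},Cn^{a/4}]$, and set $P_i=LMq_i$. Then $P_i\leq K$ and $\prod q_i\geq n^2$. Let $(r_\mu)$ be the Rudin--Shapiro signs, extended by $r_{-\mu-1}=r_\mu$. They satisfy
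\beq\label{eq-RS}
\Bigl|\sum_{\mu\in J}r_\mu e^{2\pi i\mu\theta}\Bigr|\leq C|J|^{1/2}
\eeq
for all intervals $J$ and all $\theta$ (see, e.g., \cite{Ba}). Let $h_i(t)$, $1\leq i\leq\ell$, $0\leq t<P_i$, be independent and uniform on $[-1/2,1/2]$, and let $h_i(t)=0$ for other $t$. The dither is
\[
d(t)=\sum_{i=1}^\ell\sum_{\mu\in\ze}r_\mu h_i(t-\mu P_i).
\]

We extend $f$ by zero. Given the $h_i$, we draw $u$ on each block $B_{s,j}$ with $|j|\leq2n$, independently, from the conditional law of $R$ given $R\equiv(f-d)|_{B_{s,j}}$ modulo $\ze^L$. Elsewhere we set $u=0$. Then
\beq\label{eq-congruence}
f-d-u\ \text{ is integer valued on }\Omega.
\eeq
Let $\xi_s=1_{\Gamma_s}u$. On $B_{s,j}$, the $i$-th term of $d$ is, up to a fixed sign, the restriction of $h_i$ to $B_{s,\,j\bmod q_i}$. Hence $\xi_0,\dots,\xi_{M-1}$ are independent. Two distinct indices $j\in[-2n,2n]$ differ modulo some $q_i$. Conditioning on all $h_{i'}$ with $i'\neq i$, we see that the blocks of $\xi_s$ are pairwise independent copies of $R$.

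We also need a tail bound. Fix a vector $v$. For $\mathcal J\subset[-2n,2n]\cap\ze$, let $Y_{\mathcal J}=\sum_{j\in\mathcal J}\jap{v,1_{B_{s,j}}u}$. Split $\mathcal J$ into its residue classes $\mathcal J_k$ modulo $q_i$. Given all $h_{i'}$ with $i'\neq i$, the $Y_{\mathcal J_k}$ are independent and centered. Symmetrization and the inequalities of Khintchine and Minkowski give
\[
\|Y_{\mathcal J}\|_{L^p}^2\leq4p\sum_k\|Y_{\mathcal J_k}\|_{L^p}^2,\qquad p\geq2.
\]
After doing this for $i=1,\dots,\ell$, only single blocks remain. Thus $\|\jap{v,\xi_s}\|_{L^p}\leq Cp^{\ell/2}\|1_{\Gamma_s}v\|$. Taking $p=N^2$, we find that
\beq\label{eq-tail}
|\jap{v,\xi_s}|\leq N^{\ell+1}\|1_{\Gamma_s}v\|
\eeq
with probability at least $1-e^{-N^2}$.

We now approximate $d$. Let $\kappa=(\log N)^{1/4}$ and $\Lambda(x)=(1-|x|)_+$. Define a real sequence $h_i'\in\ell^2(\ze)$ by letting $\hat h_i'(\theta)$ be the point of the disc $\{|z|\leq\kappa P_i^{1/2}\}$ nearest to $\hat h_i(\theta)$. Set
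\[
\tilde h_i(t)=\bigl(\Lambda(t/P_i)+\Lambda(t/P_i-1)\bigr)h_i'(t),
\]
and define $\tilde d$ in the same way as $d$, with $\tilde h_i$ in place of $h_i$.

The Fourier transform of the cutoff is a sum of two modulated Fej\'er kernels, so that of $\tilde h_i$ is bounded by $2\kappa P_i^{1/2}$. Also $\sum_t|\tilde h_i(t)|\leq2P_i\leq2K$ by the Schwarz inequality. We use \eqref{eq-RS} for the translates of $\tilde h_i$ which lie inside $I$, and the last bound for the $O(1)$ other translates which meet $I$. This gives
\beq\label{eq-flat}
|\Fo\tilde d[I,\theta]|\leq C\kappa|I|^{1/2}\quad\text{for all long windows and all }\theta.
\eeq
The cutoff equals one on the support of $h_i$, and hence
\[
\E\|h_i-\tilde h_i\|^2\leq\E\|h_i-h_i'\|^2\leq\frac1{\kappa^2P_i}\int_\T\E|\hat h_i|^4\,d\theta\leq C\kappa^{-2}P_i.
\]
Each $h_i'(t)$ is an odd $1$-Lipschitz function of $h_i$. By concentration of measure on the cube, $\Prob(|h_i'(t)|>N)\leq2e^{-cN^2}$. Therefore, with probability $1-o(1)$,
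\beq\label{eq-close}
\|d-\tilde d\|_\loc\leq\kappa^{-1/2},\qquad\sup|\tilde d|\leq CN.
\eeq

\medskip\noindent\textit{Step 2: damping operators.}
Let $H=\lceil\eps^{-2}\rceil$. A \textit{taper} of level $k$, where $k_0\leq k\leq N$, is a function
\[
\varphi(t)=\sum_{j=j_1}^{j_2}\Lambda(2^{-k}t-j),\qquad-1\leq j_1\leq j_2\leq2^{N-k},\quad j_2-j_1\leq H.
\]
Its \textit{tests} are the $H^22^k$ unit vectors
\[
w(t)=\|\varphi\|^{-1}\varphi(t)e^{2\pi it\theta},\qquad\theta\in(H^22^k)^{-1}\ze/\ze,
\]
and $\avg_\varphi$ denotes the average over them. There are $O(Nn)$ tests in all, and they are supported in $[-2n,2n]$. Each point lies in the supports of $O(N)$ tapers. We have $\|\varphi\|^2\geq2^{k-1}$, and the tests of one taper satisfy
\beq\label{eq-Bessel}
\sum_w|\jap{w,x}|^2=H^22^k\|\varphi\|^{-2}\|\varphi x\|^2\leq C\|\varphi x\|^2.
\eeq
For weights $0\leq\omega_w\leq N^{O(1)}$ with $\omega_{\bar w}=\omega_w$, we define real symmetric operators on $\ell^2(\ze)$ by
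\[
G=\sum_w\omega_w\jap{w,\cdot}\,w,\qquad A=(1+G)^{-1},\qquad\Pi=1-A.
\]

\begin{lem}\label{lem-damp}
For every $s$, every test $w$ with frequency $\theta$, and every cell $J$,
\begin{gather}
\|1_{\Gamma_s}Aw\|^2\leq\frac1M+\delta,\qquad
\E|\jap{w,A\xi_s}|^2\leq\frac{V(\theta)}{M(1+\omega_w)}+\delta,\label{eq-var}\\
\bigl|\E\bigl[\jap{w,A\xi_s}^2\bigr]\bigr|\leq\delta\quad\text{if }\dist(2LM\theta,\ze)\geq1/M,\label{eq-circ}\\
\frac1K\sum_{t\in J}\|1_{\Gamma_s}\Pi\ee_t\|^2\leq\frac1M\min\bigl(1,\max_tG(t,t)\bigr)+\delta.\label{eq-cost}
\end{gather}
\end{lem}

\begin{proof}
Let $Ux(t)=x(t+1)$. Then $Uw=e^{2\pi i\theta}w'$, where $w'$ is obtained from $w$ by replacing $\varphi(t)$ with $\varphi(t+1)$. We have $|\varphi(t+1)-\varphi(t)|\leq K^{-1}$. Computing as in \eqref{eq-Bessel} and summing over all tapers, we get
\[
\sum_w\bigl(|\jap{w,x}|^2+|\jap{w',x}|^2\bigr)\leq CN\|x\|^2,\qquad
\sum_w|\jap{w-w',x}|^2\leq CNK^{-2}\|x\|^2.
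\]
Hence $\|UGU^{-1}-G\|\leq\delta$. By the resolvent equation, the same holds for $A$ and $\Pi$. Thus $v=Aw$ satisfies
\beq\label{eq-eigen}
\|U^jv-e^{2\pi ij\theta}v\|\leq\delta,\qquad0\leq j\leq LM.
\eeq
Since $A^2\leq A\leq(1+\omega_w\jap{w,\cdot}w)^{-1}$, we also have $\|v\|^2\leq(1+\omega_w)^{-1}$.

Define $v'(t+j)=e^{2\pi ij\theta}v(t)$ for $t\in LM\ze$ and $0\leq j<LM$. Then $\|v-v'\|\leq\delta$, and
\[
\|1_{\Gamma_s}v'\|^2=\frac{\|v'\|^2}M,\qquad
\sum_{j\in\ze}\E\bigl|\jap{v'|_{B_{s,j}},R}\bigr|^2=S_R(\theta)\frac{\|v'\|^2}M.
\]
Together with the pairwise independence of the blocks, this proves \eqref{eq-var}.

The expectation in \eqref{eq-circ} equals $Q(v)=\sum_{j\in\ze}\E[\jap{v|_{B_{s,j}},R}^2]$. The form $Q$ is bounded and invariant under $U^{LM}$. Hence \eqref{eq-eigen} gives $|1-e^{-4\pi iLM\theta}|\,|Q(v)|\leq\delta$, and \eqref{eq-circ} follows.

The left side of \eqref{eq-cost} is $\beta_s^2$, where $\beta_s=K^{-1/2}\|1_{\Gamma_s}\Pi1_J\|_{\mathrm{HS}}$. Conjugation by $U^L$ changes $\Gamma_s$ to $\Gamma_{s-1}$, changes $\Pi$ by at most $\delta$ in norm, and changes $J$ by $2L$ points. So $|\beta_s-\beta_{s-1}|\leq\delta$. Moreover $\sum_s\beta_s^2=K^{-1}\sum_{t\in J}\Pi^2(t,t)$, and we have both $\Pi^2\leq1$ and $\Pi^2\leq G$. This proves \eqref{eq-cost}.
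\end{proof}

\medskip\noindent\textit{Step 3: removing the peaks.}
We set
\[
p_0=\lceil\log N\rceil,\qquad T^2=(1+\eps)p_0,\qquad p_1=\lceil4p_0/\eps\rceil,
\]
so that $(1+\eps)^{2p_1}\geq N^4$ and $4^{p_1}=N^{O(1)}$. We construct real vectors $x_s,c_s$, $0\leq s\leq M$, starting from $x_0=c_0=0$. For a test $w$ with frequency $\theta$, let
\[
y_s(w)=\frac{\jap{w,x_s}}{T\sqrt{V(\theta)}}.
\]
If $|y_s(w)|\leq2$ for all $w$, we form $G_s,A_s,\Pi_s$ with the weights $\omega_w=|y_s(w)|^{2p_1}$, and we set
\[
x_{s+1}=x_s+A_s\xi_s,\qquad c_{s+1}=c_s+\Pi_s\xi_s.
\]
Otherwise we \textit{skip} the step, that is, we leave $x_s$ and $c_s$ unchanged. We also skip it if \eqref{eq-tail} fails for one of the vectors
\[
A_sw,\qquad\Pi_s\ee_t,\qquad\Pi_s1_Jc_s,\qquad A_sv_{\varphi,p},
\]
where $w$ is a test, $t\in\ze$, $J$ is a cell, $\varphi$ is a taper, $1\leq p\leq p_1$, and
\[
v_{\varphi,p}=\avg_\varphi\bigl(|y_s(w)|^{2p-2}y_s(w)V(\theta)^{-1/2}w\bigr).
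\]
These vectors are determined by $\xi_0,\dots,\xi_{s-1}$, and at most $n^2$ of them are nonzero. So a skip of the second kind has conditional probability at most $n^2e^{-N^2}$.

Let $\E_s$ be the expectation given $\xi_0,\dots,\xi_{s-1}$. Write $y=y_s(w)$ and $\zeta=y_{s+1}(w)-y$. By Lemma~\ref{lem-damp},
\[
|\zeta|\leq N^{O(1)}M^{-1/2},\qquad|\E_s\zeta|\leq\delta,\qquad
\E_s|\zeta|^2\leq\frac1{MT^2(1+|y|^{2p_1})}+\delta.
\]
Also $|\E_s\zeta^2|\leq\delta$ for all but a fraction $3/M$ of the tests of each taper. For integers $1\leq p\leq N^2$, the binomial formula gives
\beq\label{eq-Taylor}
\begin{split}
|y+\zeta|^{2p}={}&|y|^{2p}+2p|y|^{2p-2}\Real(\bar y\zeta)+p^2|y|^{2p-2}|\zeta|^2\\
&+p(p-1)|y|^{2p-4}\Real(\bar y^2\zeta^2)+O\bigl(M^{-7/5}(1+|y|^{2p})\bigr).
\end{split}
\eeq

We first bound each $y_s(w)$. Take $p=N^2$ and $z_s=y_s(w)/(1+2\eps)$. The same expansion for $z_s$ gives
\[
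\E_s|z_{s+1}|^{2p}\leq|z_s|^{2p}+\frac{2p^2|z_s|^{2p-2}}{MT^2(1+|y|^{2p_1})}+M^{-4/3}(1+|z_s|^{2p}).
\]
If $|y|\leq1+\eps$, then $p^2|z_s|^{2p-2}\leq1$. Otherwise $|y|^{2p_1}\geq p^2$. In both cases
\[
\E_s(1+|z_{s+1}|^{2p})\leq(1+M^{-1})(1+|z_s|^{2p}),
\]
and hence $\E|z_s|^{2N^2}\leq e$ for $s\leq M$. By Markov's inequality, with probability $1-o(1)$,
\beq\label{eq-peak}
|y_s(w)|\leq1+3\eps<2\quad\text{for all $s$ and $w$}.
\eeq
In particular, with probability $1-o(1)$ no step is skipped, and $u=x_M+c_M$.

We next show that $c_M$ is small. Fix a taper $\varphi$, and let $\Phi_p(s)=\avg_\varphi|y_s(w)|^{2p}$ for $0\leq p\leq p_1$. By \eqref{eq-Bessel} and duality, $\|v_{\varphi,p}\|\leq N^{O(1)}K^{-1/2}$. In a step which is not skipped, the average of the linear term in \eqref{eq-Taylor} is $2pT^{-1}\Real\jap{A_sv_{\varphi,p},\xi_s}$, whose modulus is therefore at most $\delta$. It follows that the increments of $\Phi_p$ are bounded by $N^{O(1)}M^{-1}$, and that
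\[
\E_s\Phi_p(s+1)-\Phi_p(s)\leq\frac{p^2}{MT^2}\avg_\varphi\frac{|y_s|^{2p-2}}{1+|y_s|^{2p_1}}+M^{-4/3}.
\]
Here the tests excluded in \eqref{eq-circ} contribute only $N^{O(1)}M^{-2}$. By Azuma's inequality, the martingale part of $\Phi_p$ exceeds $M^{-1/3}$ with probability at most $\exp(-M^{1/3}/N^{O(1)})\leq e^{-N^2}$. Thus, with probability $1-o(1)$,
\beq\label{eq-rec}
\Phi_p(s)\leq\frac{p^2}{MT^2}\sum_{r<s}\avg_\varphi\frac{|y_r|^{2p-2}}{1+|y_r|^{2p_1}}+2M^{-1/3}
\eeq
for all $\varphi$, all $s\leq M$ and all $1\leq p\leq p_1$.

The average in \eqref{eq-rec} is at most $\Phi_{p-1}(r)$. Comparing the sum with an integral, we obtain by induction on $p\leq p_0$ that
\[
\Phi_p(s)\leq p!\,\lambda^p+2M^{-1/3}(1+p_0\lambda)^p,\qquad\lambda=\frac s{MT^2}.
\]
Since $p_0\lambda\leq1$, Stirling's formula yields
\[
\Phi_{p_0}(s)\leq Cp_0^{1/2}e^{-p_0}(1+\eps)^{-p_0}+2^{p_0+1}M^{-1/3}\leq N^{-1-\eps/2}.
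\]
Now $|y|^{2p_1-2}/(1+|y|^{2p_1})\leq|y|^{2p_0}$ for every $y$. So \eqref{eq-rec} with $p=p_1$ gives $\Phi_{p_1}(s)\leq N^{-1-\eps/3}$. The tests of one taper contribute at most $C\Phi_{p_1}(s)$ to $G_s(t,t)$, and $O(N)$ tapers contribute. Hence
\beq\label{eq-load}
\max_tG_s(t,t)\leq CN^{-\eps/3}.
\eeq
This is the point where the value of $T$ is used.

For a cell $J$, the increment of $K^{-1}\|1_Jc_s\|^2$ in a step which is not skipped is
\[
\frac2K\jap{\Pi_s1_Jc_s,\xi_s}+\frac1K\sum_{t\in J}\jap{\Pi_s\ee_t,\xi_s}^2.
\]
By \eqref{eq-tail}, $\sup|c_s|\leq MN^{\ell+1}$, and so the first term has modulus at most $\delta$. By \eqref{eq-cost}, the second term is at most $N^{O(1)}M^{-1}$, and its conditional mean is at most $CM^{-1}\max_tG_s(t,t)+\delta$. Azuma's inequality and \eqref{eq-load} show that, with probability $1-o(1)$,
\beq\label{eq-c}
\|c_M\|_\loc^2\leq CN^{-\eps/3}.
\eeq

\medskip\noindent\textit{Step 4: conclusion.}
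We fix an outcome for which \eqref{eq-congruence}, \eqref{eq-close}, \eqref{eq-peak} and \eqref{eq-c} hold and no step is skipped. Write $x=x_M$ and $c=c_M$. The constants in $O(\eps)$ below depend only on $W$. By \eqref{eq-peak}, \eqref{eq-Bernstein} and the continuity of $V$, every taper satisfies
\[
|\widehat{\varphi x}(\theta)|\leq(1+O(\eps))\,T\sqrt{V(\theta)}\,\|\varphi\|,\qquad\theta\in\T.
\]
Let $I$ be a long window, and choose $k$ with $H/2<2^{-k}|I|\leq H$. Let $\varphi_j$ be the piecewise linear function which agrees with $1_I$ on $2^j\ze$. Then $\varphi_k$ is a taper and $\|\varphi_k\|^2\leq(1+2/H)|I|$. For $k_0\leq j<k$, the difference $\varphi_j-\varphi_{j+1}$ is a sum of at most two terms $\pm\frac12\Lambda(2^{-j}t-i)$. These are multiples of tapers, and the sum of all their norms is $O(2^{k/2})=O(\eps|I|^{1/2})$. Finally, $1_I-\varphi_{k_0}$ is bounded by one and vanishes outside two cells, and $\|x\|_\loc\leq\sup|u|+\|c\|_\loc\leq C$. Consequently
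\beq\label{eq-x}
|\Fo x[I,\theta]|\leq(1+O(\eps))\,T\sqrt{V(\theta)|I|}+CK.
\eeq

We apply Lemma~\ref{lem-small} to $b=(d-\tilde d+c)|_\Omega$ with $\eta=2\kappa^{-1/2}$, and we set $g=f-d-u+g'$ on $\Omega$. Then $g\in X_Q$ by \eqref{eq-congruence}, and
\[
f-g=x+\tilde d+(b-g').
\]
By \eqref{eq-flat} and Lemma~\ref{lem-small}, the last two terms contribute $o(\sqrt{|I|\log N})$ to $\Fo(f-g)[I,\theta]$. So \eqref{eq-x} gives the required bound on the spectrogram. We also have $\sup|f-g|\leq MN^{\ell+1}+CN$. \qed

\section{Proof of Theorem~\ref{thm-main} (ii) and Corollary~\ref{cor-white}}\label{sec-lower}

The auxiliary notation of Section~\ref{sec-upper} is not used here, except for the term ``long window''. Every noise vector satisfies
\beq\label{eq-twelfth}
\int_\T S_R\,d\theta=\frac1L\,\E\|R\|^2\geq\frac1{12},
\eeq
so $\gamma=\gamma(W)>0$. Fix $0<\alpha<\beta<\beta'<\gamma$, and set $T^2=\alpha\log N$. Suppose that, for arbitrarily large $N$, every $f\in X$ has a quantization $g$ with
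\beq\label{eq-assume}
\Sp(f-g)[I,\theta]\leq T^2W(\theta)\quad\text{for all long windows and all }\theta.
\eeq
We will find a scale at which the errors on neighbouring windows are almost independent, and show that this contradicts \eqref{eq-assume}.

Let $f$ be uniform on $[0,1)^\Omega$. Let $g$ be the first solution of \eqref{eq-assume} in a fixed enumeration of $X_Q$, and let $u=f-g$. We denote differential entropy by $h$. The vector $u$ is uniform on a set of volume one, so $h(u)=0$. For a long window $I$, the density of $u|_I$ is at most one, and $\|u|_I\|^2\leq CT^2|I|$ by Parseval's identity. Hence $0\leq h(u|_I)\leq|I|\log N$.

Let $B=2^b$ satisfy $(\log N)^3\leq B<2(\log N)^3$. Let $h_k=n^{-1}\sum_Ih(u|_I)$, where $I$ runs over the dyadic windows of length $2^k$. There are at least $cN/b$ values $k=N-b,N-2b,\dots$ with $k\geq aN$, and the corresponding differences $h_k-h_{k+b}$ sum to at most $\log N$. Thus there are $K=2^k\geq n^a$ and a dyadic window $I$ of length $BK$ with the following property. If $I_1,\dots,I_B$ are its dyadic subwindows of length $K$ and $u_j=u|_{I_j}$, then
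\beq\label{eq-decrement}
\Delta:=\sum_{j=1}^Bh(u_j)-h(u|_I)\leq KN^{-1+o(1)}.
\eeq
The number $\Delta$ is the relative entropy of the joint law of $u_1,\dots,u_B$ with respect to the product of their laws.

\begin{lem}\label{lem-variance}
Let $N$ be large. For each $j$, let $Y_j$ be a finitely valued function of $u_j$ with Shannon entropy at most $K(\log N)^{-1/2}$. Then there is $\theta\in\T$ such that
\[
\frac1{BK}\sum_{j=1}^B\E\Var\bigl(\Fo u[I_j,\theta]\bigm|Y_j\bigr)\geq\beta'W(\theta).
\]
\end{lem}

\begin{proof}
Let $F_L$ be the Fej\'er kernel, and fix $L$ so large that $\beta'\max((F_L*W)/W)<\gamma$. Since laws can be mixed, the functions $S_R/W$, with $R$ of length $L$, form a convex subset of $C(\T)$. This set is disjoint from the open convex set of functions with maximum less than $\gamma$. By the Hahn--Banach theorem, there is a probability measure $\lambda$ on $\T$ such that
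\[
q(x)=\frac1L\int_\T\frac{|\hat x|^2}W\,d\lambda,\qquad x\in\re^L,
\]
satisfies $\E q(R)\geq\gamma$ for all these $R$. The function $\phi(x)=\inf_{z\in\ze^L}q(x-z)$ is bounded and periodic, and
\beq\label{eq-phi}
\int_{[0,1)^L}\phi(x)\,dx\geq\gamma.
\eeq
Indeed, if we minimize only over $\|z\|\leq m$, then $x-z$ multiplied by an independent random sign is a noise vector. We then let $m\to\infty$.

Let $r_j=u_j-\E[u_j\mid Y_j]$, extended by zero, and let $J\subset I_j$ be an interval of length $L$. Modulo $\ze^L$, the vector $r_j|_J$ equals $f|_J$ minus a function of $Y_j$. If $f|_J$ and $Y_j$ were independent, the mean of $\phi(r_j|_J)$ would be the integral in \eqref{eq-phi}. Pinsker's inequality therefore gives
\[
\E q(r_j|_J)\geq\E\phi(r_j|_J)\geq\gamma-C\sqrt{\mathcal I(f|_J;Y_j)},
\]
where $\mathcal I$ is the mutual information. The intervals $J$ split into $L$ families of disjoint intervals, and the coordinates of $f$ are independent. So $\sum_J\mathcal I(f|_J;Y_j)\leq LK(\log N)^{-1/2}$. Adding the nonnegative terms which come from the other intervals $J\subset\ze$ of length $L$, we obtain
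\[
(\gamma-o(1))K\leq\sum_J\E q(r_j|_J)=\int_\T\frac{F_L*\E|\hat r_j|^2}W\,d\lambda.
\]
We average over $j$. If $(BK)^{-1}\sum_j\E|\hat r_j|^2\leq\beta'W$ held everywhere, this would contradict the choice of $L$.
\end{proof}

Let $m_0=\lfloor K/\log N\rfloor$. For $m=1,\dots,m_0$, we choose a frequency $\theta_m$ and random variables $Z_{j,m}$ as follows. Let $Y_{j,m}=(Z_{j,1},\dots,Z_{j,m-1})$, and take $\theta_m$ from Lemma~\ref{lem-variance} applied to these variables. Let $Z_{j,m}$ be a point of $B^{-1}(\ze+i\ze)$ nearest to
\[
\Fo u[I_j,\theta_m]\big/\sqrt{KW(\theta_m)}.
\]
By \eqref{eq-assume} for $I_j$ and for $I$, we always have
\beq\label{eq-forbidden}
|Z_{j,m}|\leq T+1,\qquad\Bigl|B^{-1/2}\sum_jZ_{j,m}\Bigr|\leq T+1.
\eeq
In particular, $Z_{j,m}$ takes at most $(CBT)^2$ values. So the entropy of $Y_{j,m}$ is at most $Cm_0\log\log N$, and the lemma applies at every step.

Let $v_m=B^{-1}\sum_j\Var(Z_{j,m}\mid Y_{j,m})$. Then $\E v_m\geq\beta'-o(1)$ and $v_m\leq(T+1)^2$. Hence
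\beq\label{eq-often}
\Prob(v_m\geq\beta)\geq cT^{-2}.
\eeq
Fix values of $Y_{1,m},\dots,Y_{B,m}$ for which $v_m\geq\beta$. Let $P$ be the conditional joint law of $(Z_{j,m})_j$ given these values. Let $Q$ be the product over $j$ of the conditional laws of $Z_{j,m}$ given $Y_{j,m}$.

We use Kolmogorov's lower exponential bound \cite[Theorem~5.2.2]{St}. \textit{For each $\eta>0$ there is $c_\eta>0$ with the following property. If $\Sigma$ is a sum of independent centered real variables bounded by $\rho$, and $\Sigma$ has variance $\sigma^2$, then $\Prob(\Sigma>x\sigma)\geq e^{-(1+\eta)x^2/2}$ whenever $x\geq1/c_\eta$ and $x\rho/\sigma\leq c_\eta$.}

Under $Q$, the real or the imaginary part of $B^{-1/2}\sum_jZ_{j,m}$ has variance $\sigma^2\geq\beta/2$. After a change of sign, its mean is nonnegative. We apply the bound to its centered version, with $x=(T+1)\sqrt{2/\beta}$ and $\rho=2(T+1)B^{-1/2}$. Since $x\rho/\sigma=O((\log N)^{-1/2})$, the second inequality in \eqref{eq-forbidden} fails with $Q$-probability $p\geq N^{-\alpha/\beta-o(1)}$. It never fails under $P$. So the relative entropy of $P$ with respect to $Q$ is at least $-\log(1-p)\geq p$.

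Each sequence $(Z_{j,m})_m$ is a function of $u_j$. By the data processing inequality, the chain rule for relative entropy and \eqref{eq-often},
\[
\Delta\geq m_0\cdot cT^{-2}N^{-\alpha/\beta-o(1)}=KN^{-\alpha/\beta-o(1)}.
\]
This contradicts \eqref{eq-decrement}, because $\alpha<\beta$. Since $\alpha\in(0,\gamma)$ was arbitrary, (ii) follows. \qed

\begin{proof}[Proof of Corollary~\ref{cor-white}]
The uniform variable on $[-1/2,1/2]$ has noise spectrum $1/12$. Together with \eqref{eq-twelfth}, this gives $\gamma(1)=1/12$, and the first assertion follows from Theorem~\ref{thm-main}.

We recall the standard proof of \eqref{eq-GC}. A noise vector has density at most one, and so it has nonnegative entropy. Its covariance matrix thus has determinant at least $(2\pi e)^{-L}$. By Hadamard's inequality, this determinant is at most $\prod_{j=0}^{L-1}S_R(\theta+j/L)$ for every $\theta$. Taking logarithms and integrating gives the lower bound.

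For the upper bound, we may assume by uniform approximation that $W$ is a trigonometric polynomial. By the Fej\'er--Riesz theorem, $W=|\hat k|^2\exp\int\log W$ for a finite real sequence $k=(k(t))_{t\geq0}$ with $k(0)=1$. Let $Y$ be uniform on $[-1/2,1/2]^L$, and let $R$ consist of the first $L$ entries of $k*Y$. Each $R(t)$ is uniform modulo one given $Y(0),\dots,Y(t-1)$. So $R$ is a noise vector, and $S_R\to|\hat k|^2/12$ uniformly as $L\to\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm-all}}

It suffices to show that every $A\subset\Omega$ carries signs $\sigma$, extended by zero, such that
\beq\label{eq-signs}
|\Fo\sigma[I,\theta]|\leq C\psi(|\theta||I|)
\eeq
for all windows and all $|\theta|\leq1/2$. Indeed, as in the proof of Lemma~\ref{lem-small}, we round $f$ down to $2^{-N}\ze$ and then remove the binary digits by adding $2^{-i}\sigma_i$, $i=N,\dots,1$. The errors form a geometric series. The value at $t$ stays between $\lfloor f(t)\rfloor$ and $\lceil f(t)\rceil$, so $\sup|f-g|<1$.

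We group consecutive elements of $A$ into pairs $a_\nu<b_\nu$, leaving at most one element, whose sign is arbitrary. We set $\sigma(a_\nu)=\sigma_\nu$ and $\sigma(b_\nu)=-\sigma_\nu$. A window cuts at most two pairs. Up to an error of $3$, we therefore need only consider the pairs contained in $I$. Their contribution vanishes if $\theta=0$, so we assume $\theta\neq0$.

We choose the signs separately for each $j\geq0$, on the pairs with $2^j\leq b_\nu-a_\nu<2^{j+1}$. For these pairs, let $\alpha_\nu=2^{-j}a_\nu$, $\beta_\nu=2^{-j}b_\nu$, and
\[
\phi_\nu(\vartheta)=\bigl(e^{-2\pi i\alpha_\nu\vartheta}-e^{-2\pi i\beta_\nu\vartheta}\bigr)\frac{\vartheta+i}{\vartheta},\qquad
\Sigma_J(\vartheta)=\sum_{\alpha_\nu\in J}\sigma_\nu\phi_\nu(\vartheta),
\]
where $\vartheta\in\re$ and $J\subset\re$ is an interval. The points $\alpha_\nu$ are at least one apart. The function $\phi_\nu$, extended continuously to $\vartheta=0$, is the Fourier transform of a measure on $[\alpha_\nu,\beta_\nu]$, and $|\phi_\nu|\leq15$.

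For dyadic $J$ with $|J|=2^k\geq1$ and for $\vartheta\in(6|J|)^{-1}\ze$, consider the real and imaginary parts of the vector $\bigl(15^{-1}|J|^{-1/2}1_J(\alpha_\nu)\phi_\nu(\vartheta)\bigr)_\nu$. We give them the threshold
\[
\tau^2=C_1+2\log(k+2)+2\log(2+|\vartheta|).
\]
Their norms are at most one. For each $\nu$, the sum in Lemma~\ref{lem-sign} is at most
\[
e^{-C_1}\sum_{k\geq0}\frac{2^{-k}}{(k+2)^2}\sum_{\vartheta\in(6\cdot2^k)^{-1}\ze}(2+|\vartheta|)^{-2}\leq1
\]
if the absolute constant $C_1$ is large. So there are signs such that
\beq\label{eq-pairs}
|\Sigma_J(\vartheta)|\leq C\sqrt{\lambda\bigl(\log\log(16\lambda)+\log(2+|\vartheta|)\bigr)}
\eeq
for these $J$ and $\vartheta$, with $\lambda=|J|$.

The function $\Sigma_J$ is the Fourier transform of a measure on an interval of length $3|J|$. The sampling formula with a smooth cutoff gives
\[
|\Sigma_J(\vartheta)|\leq C\sum_{m\in\ze}\bigl(1+\bigl|6|J|\vartheta-m\bigr|\bigr)^{-2}\,\Bigl|\Sigma_J\Bigl(\frac m{6|J|}\Bigr)\Bigr|,
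\]
so \eqref{eq-pairs} holds for all real $\vartheta$. Any interval is a disjoint union of dyadic intervals of length at least one, at most two of each length, and of two end pieces which contain $O(1)$ points $\alpha_\nu$. Hence \eqref{eq-pairs} holds for every $\lambda\geq1$ and every interval $J$ of length at most $\lambda$.

Now let $s=|\theta||I|$ and $\vartheta_j=2^j|\theta|$. The window $I$ contains no pair of the $j$-th group unless $2^j\leq|I|$. In that case, the pairs of this group contained in $I$ are those with $\alpha_\nu\in J$, for an interval $J$ of length at most $\lambda=2^{-j}|I|=s/\vartheta_j$. We have $|\vartheta/(\vartheta+i)|\leq\min(1,|\vartheta|)$ and
\[
\log\log(16s/\vartheta_j)\leq\log\log(16+s)+C\log(2+\vartheta_j^{-1}).
\]
By \eqref{eq-pairs}, these pairs contribute at most
\[
C\psi(s)\min(\vartheta_j,\vartheta_j^{-1})^{1/2}\sqrt{\log(2+\vartheta_j+\vartheta_j^{-1})}.
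\]
Since $\vartheta_{j+1}=2\vartheta_j$, the sum over $j$ is at most $C\psi(s)$. This proves \eqref{eq-signs}, and hence \eqref{eq-all}.

Finally, suppose \eqref{eq-all} could always be achieved with a nondecreasing function $\tilde\psi=o(\psi)$. Then every signal would have a quantization with
\[
\Sp(f-g)[I,\theta]\leq C|I|^{-1}\tilde\psi(|I|)^2=o(\log N)
\]
for all $\theta$ and all $|I|\geq n^{1/2}$. This contradicts Corollary~\ref{cor-white}. \qed

\end{document}
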